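# A repeated multilinear Nyström algorithm and the number of sketches needed to replace oversampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multilinear Nyström method computes a rank $(r,\dots,r)$ Tucker approximation of a tensor of order $d$ in a single pass. Its core is recovered from one sketch of size $s\times\dots\times s$. Error bounds that are polynomial in $d$ are known for $s\ge 2r+1$, where the sketch is more than $2^d$ times as large as the core.

We ask how many narrower core sketches can do the same job. For independent Gaussian sketches the answer is $M^{d+o(d)}$, where $M=M(r,s)$ is explicit and is asymptotic to $4r^2/(s(4r-s))$ for large $r$ and $s/r$ fixed in $(0,2)$. A weighted least squares variant of the method attains this number, and no recovery procedure improves on it. For large ranks, the storage drops from about $(2r)^d$ to about $(8r/5)^d$ with oversampling $r/2$, and to about $(4r/3)^d$ with no oversampling. We also treat arbitrary sketches, which may be dependent and ill-conditioned. For these, exponentially many are necessary if $s\le 2r-1$, whereas $d+1$ suffice if $s=2r$.

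## 1. Introduction

A tensor with $d$ indices of length $n$ has $n^d$ entries, and usually has to be compressed before it can be stored. The Tucker format replaces it with $d$ matrices of size $n\times r$ and a core with $r^d$ entries. When the tensor arrives as a stream of additive updates, these have to be computed from linear sketches that are fixed in advance. Sketches made of mode products are particularly convenient, since they are described by small matrices and can be applied directly to tensors in factored form.

For matrices, this task is solved by the generalized Nyström method [12, 17]. Its higher-order version is the multilinear Nyström (MLN) approximant of Bucci and Robol [5],

$$
\widehat{\mathcal A}=(\mathcal A\times_{k=1}^d Y_k^T)\times_{k=1}^d \mathcal A_kX_k(Y_k^T\mathcal A_kX_k)^\dagger , \tag{1.1}
$$

which is mathematically equivalent to the one-pass approximant of Sun, Guo, Luo, Tropp and Udell [15]. Here $X_k$ has $r$ columns and $Y_k$ has $s=r+\ell$ columns. We call $\mathcal A\times_{k=1}^dY_k^T$ a *core sketch of width $s$*. Its $s^d$ entries dominate the storage when $d$ is large.

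The error bound in [5] is exponential in $d$, and the experiments there suggest taking $\ell=r/2$. The analysis in [15] shows that, for Gaussian matrices with $\ell\ge r+1$, sketching the core at most doubles the mean squared error. This guarantee costs $(2r+1)^d$ numbers. Later variants make the method sequential [4] or allow more general random matrices [8], and they also use one core sketch. At the opposite extreme, one can take many sketches of width one, that is, a Khatri–Rao sketch. The bounds of [6] for this choice carry a factor exponential in $d$, either in the size or in the error. Exponential lower bounds for related estimation problems are proved in [11], for well-conditioned families of rank-one measurements.

In this work we study the range between these extremes. Can oversampling be replaced by repeating the core sketch, and how many repetitions does that take? We are not aware of earlier work on this question.

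We introduce a *repeated multilinear Nyström* (RMLN) method and a constant $M=M(r,s)$. With $m\ge 22\,M^d d\log r$ Gaussian core sketches, RMLN multiplies the squared error of the two-pass method by at most $1+8M^d/m$ (Theorem 5.3). Conversely, if $m$ is exponentially smaller than $M^d$, every recovery procedure loses a factor of essentially $M^d/m$ (Theorem 5.6). If $r\to\infty$ and $s/r\to y\in(0,2)$, then

$$
M\longrightarrow \frac{4}{y(4-y)},\qquad \frac{Ms}{r}\longrightarrow\frac{4}{4-y}<2 .
$$

The total storage, about $(Ms)^d$, is then exponentially smaller than $(2r+1)^d$. For $\ell=r/2$ the limiting value of $M$ is only $16/15$.

Dependent sketches can behave differently, because linear combinations of nearly equal sketches reveal new information. We determine exactly when subexponentially many of them suffice: this happens if and only if $s\ge 2r$ (Proposition 6.1 and Theorem 6.6). This lower bound needs no assumption on the distribution or the conditioning of the sketches.

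## 2. Preliminary concepts and notation

Throughout, $\mathcal A\in\mathbb R^{n\times\dots\times n}$ has order $d$, and $2\le r<n$. We write $\mathcal A_k$ for the mode-$k$ matricization and $\times_k$ for the mode-$k$ product. The Frobenius distance from $\mathcal A$ to the tensors of multilinear rank at most $(r,\dots,r)$ is $\varepsilon_r(\mathcal A)$.

We identify tensors with vectors in $(\mathbb R^n)^{\otimes d}$ and abbreviate $U_\otimes=U_1\otimes\dots\otimes U_d$, so that $\mathcal C\times_{k=1}^dU_k=U_\otimes\mathcal C$. The orthonormal factor of an economy-size QR factorization is $\mathrm{orth}(\cdot)$, and $Q_\perp$ completes $Q$ to an orthogonal matrix. The eigenvalues of a Hermitian matrix are $\mu_1\ge\mu_2\ge\cdots$. The *index* of a quadratic form on a space $V$ is the largest dimension of a subspace of $V$ on which the form is positive definite.

We use the inverse Wishart moments. If $\Gamma$ is a real standard Gaussian $s\times r$ matrix, then

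$$
\mathbb E\|\Gamma^\dagger\|_F^2=\frac{\min(r,s)}{|s-r|-1} \tag{2.1}
$$

for $|s-r|\ge2$, and the expectation is infinite otherwise. For a complex standard Gaussian matrix with $s>r$ it equals $r/(s-r)$.

We also use the matrix Chernoff bound [16]. If $0\preceq Z_j\preceq I$ are independent $N\times N$ matrices with $\sum_j\mathbb EZ_j\succeq\alpha I$, then

$$
\mathbb P\Big\{\sum\nolimits_jZ_j\not\succeq\tfrac\alpha2I\Big\}\le Ne^{-\alpha/8}. \tag{2.2}
$$

## 3. Single-pass approximation in Tucker format

Let $Q_k=\mathrm{orth}(\mathcal A_kX_k)$. With a second pass over $\mathcal A$, one could form the best core $Q_\otimes^T\mathcal A$ for these factors. Its error is

$$
E_0=\|\mathcal A-Q_\otimes Q_\otimes^T\mathcal A\|_F .
$$

For Gaussian $X_k$ with $r$ columns, with probability at least $1-\delta$,

$$
E_0^2\le 9(dr/\delta)^3\,\varepsilon_r(\mathcal A)^2. \tag{3.1}
$$

Indeed, $E_0^2\le\sum_k\|Q_{k\perp}^T\mathcal A_k\|_F^2$. By [7, Theorem 9.1], each term is at most $\|\Sigma_2\|_F^2+\|\Sigma_2\Gamma_2\Gamma_1^{-1}\|_F^2$, where $\|\Sigma_2\|_F\le\varepsilon_r(\mathcal A)$ and $\Gamma_1,\Gamma_2$ are independent standard Gaussian matrices, with $\Gamma_1$ of size $r\times r$. The squared row norms of $\Gamma_1^{-1}$ are distributed as $1/\chi_1^2$. Hence $\|\Gamma_1^{-1}\|_F^2\le4d^2r^3/\delta^2$ in all modes, with probability at least $1-\delta/2$. Markov's inequality with respect to the matrices $\Gamma_2$ gives (3.1).

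This crude bound is polynomial in $d$, so any exponential loss comes from the recovery of the core. Our lower bounds apply to the following class of methods.

**Definition 3.1.** An *$(m,s)$-scheme* chooses matrices $Y_{jk}\in\mathbb R^{n\times s}$, for $j\le m$ and $k\le d$, and at most $r^d/4$ further linear functionals. The choice may be random, but it is independent of $\mathcal A$. The scheme observes the values of the functionals at $\mathcal A$ and the core sketches

$$
\mathcal B_j=\mathcal A\times_{k=1}^dY_{jk}^T=Y_{j\otimes}^T\mathcal A,\qquad j=1,\dots,m .
$$

Its output $\widehat{\mathcal A}$ is any measurable function of these data and of its random choices.

The output need not have low rank, and the cost of computing it is unrestricted. The additional functionals account for the factor sketches $\mathcal A_kX_k$ whenever $4dnr\le r^d$. This holds for large $d$ if $n$ is polynomial in $d$.

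## 4. Repeated multilinear Nyström

Put $G_{jk}=Y_{jk}^TQ_k$. Each core sketch gives an approximate equation $G_{j\otimes}\mathcal C\approx\mathcal B_j$ for the core. The residual of $\mathcal A$ may leave the range of $Q_k$ in some modes and stay inside it in others. In a mode of the first kind it produces white noise. In a mode of the second kind it produces noise that has passed through $G_{jk}$. We weight the equations with a mixture of the two corresponding covariances.

### 4.1. Choosing the weights

Let $G\in\mathbb R^{s\times r}$ have independent $N(0,1/r)$ entries, and let $w$ be a uniformly chosen eigenvalue of $G^TG$. Define

$$
\beta(p)=\mathbb E\,\frac{w}{p+(1-p)w},\qquad M=M(r,s)=\frac1{\min_{0\le p\le1}\beta(p)}, \tag{4.1}
$$

with $\beta(0)=\mathbb P\{w>0\}$. The function $\beta$ is continuous and strictly convex. We denote its minimizer by $p_*$.

**Lemma 4.1.** *Let $L=G^T(p_*I+(1-p_*)GG^T)^\dagger$. Then $LG$ is positive semidefinite, and*

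$$
\mathbb E[LG]=M^{-1}I,\qquad \mathbb E[(LG)^2]\preceq M^{-1}I,\qquad \mathbb E\|L\|_F^2\le rM^{-1}.
$$

*If $s\le2r$, then $0<p_*<1$ and $M>1$. If $s\ge2r+1$, then $p_*=0$ and $M=1$.*

*Proof.* The matrix $LG$ is a function of $G^TG$, with eigenvalues $w/(p_*+(1-p_*)w)$. By rotation invariance, $\mathbb E[LG]$ and $\mathbb E[(LG)^2]$ are multiples of $I$. This gives the first identity. For $0<p<1$ set

$$
\beta_i(p)=\mathbb E\,\frac{w^i}{(p+(1-p)w)^2},\qquad i=1,2 .
$$

Then $\beta=p\beta_1+(1-p)\beta_2$ and $\beta'=\beta_2-\beta_1$. At the endpoints,

$$
\beta'(1^-)=\mathbb E(w^2-w)=\frac{s(s+1)}{r^2}>0,\qquad \beta'(0^+)=\frac{\min(r,s)-\mathbb E\|G^\dagger\|_F^2}{r}.
$$

By (2.1), $\beta'(0^+)<0$ exactly when $s\le2r$. In that case $p_*$ is interior and $\beta(p_*)<\beta(0)\le1$. The equation $\beta'(p_*)=0$ gives $\beta_1(p_*)=\beta_2(p_*)=M^{-1}$, and these two numbers are $\mathbb E\|L\|_F^2/r$ and $\mathbb E\|LG\|_F^2/r$.

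If $s\ge2r+1$, then $p_*=0$, $L=G^\dagger$ and $LG=I$. Moreover $\mathbb E\|L\|_F^2=r^2/(s-r-1)\le r$. ∎

### 4.2. The algorithm

> **Algorithm 4.1** Repeated multilinear Nyström (RMLN)
>
> **Input:** $\mathcal A$, rank $r$, width $s$, number of core sketches $m$.
> **Output:** Tucker approximant $\widehat{\mathcal A}=\widehat{\mathcal C}\times_{k=1}^dQ_k$.
>
> 1. Draw $X_k\in\mathbb R^{n^{d-1}\times r}$ and $Y_{jk}\in\mathbb R^{n\times s}$ with independent $N(0,1/r)$ entries.
> 2. In one pass, compute $\mathcal A_kX_k$ and $\mathcal B_j=\mathcal A\times_{k=1}^dY_{jk}^T$.
> 3. Set $Q_k=\mathrm{orth}(\mathcal A_kX_k)$, $G_{jk}=Y_{jk}^TQ_k$ and $L_{jk}=G_{jk}^T(p_*I+(1-p_*)G_{jk}G_{jk}^T)^\dagger$.
> 4. Solve $\sum_j\widehat{\mathcal C}\times_{k=1}^dL_{jk}G_{jk}=\sum_j\mathcal B_j\times_{k=1}^dL_{jk}$.

The matrix of the system in step 4 is

$$
F=\sum_{j=1}^mF_j,\qquad F_j=\bigotimes_{k=1}^dL_{jk}G_{jk}\succeq0 .
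$$

It can be applied through mode products in $O(md\,r^{d+1})$ operations. If $m=1$, $s\ge r$ and the $\mathcal A_kX_k$ have full rank, the weights cancel and the output is (1.1).

## 5. Properties of RMLN

We first bound the error of RMLN. We then show that its number of sketches has the optimal exponential rate, and we evaluate this rate for large ranks.

### 5.1. Accuracy of RMLN

In this subsection the $Q_k$ are arbitrary fixed $n\times r$ matrices with orthonormal columns, and probabilities refer to the $Y_{jk}$. We write

$$
\mathcal A=Q_\otimes\mathcal C+\mathcal E,\qquad Q_\otimes^T\mathcal E=0,\qquad\|\mathcal E\|_F=E_0 .
$$

Step 4 of the algorithm becomes

$$
F(\widehat{\mathcal C}-\mathcal C)=\sum_{j=1}^m\xi_j,\qquad \xi_j=\Big(\bigotimes_{k=1}^dL_{jk}Y_{jk}^T\Big)\mathcal E . \tag{5.1}
$$

The next two lemmas control the two sides of this equation.

**Lemma 5.1.** *The event $\Omega=\{F\succeq\frac38mM^{-d}I\}$ has probability at least $1-r^d\exp(-3m/(32M^d))$.*

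*Proof.* Let $Z_j$ be obtained from $F_j$ by replacing each eigenvalue $x$ with $\min(x,1)$. Since $\min(x,1)\ge x-x^2/4$, Lemma 4.1 and the independence of the modes give

$$
\mathbb EZ_j\succeq\mathbb EF_j-\tfrac14\mathbb EF_j^2\succeq\tfrac34M^{-d}I .
$$

The claim follows from (2.2) and $F\succeq\sum_jZ_j$. ∎

**Lemma 5.2.** *We have $\mathbb E\|\sum_j\xi_j\|_F^2\le mM^{-d}E_0^2$.*

*Proof.* Fix $j,k$ and drop the subscripts. We have $LY^T=LGQ^T+LHQ_\perp^T$, where $H=Y^TQ_\perp$ has independent $N(0,1/r)$ entries and is independent of $G$. Lemma 4.1 gives $\mathbb E[LY^T]=M^{-1}Q^T$ and

$$
\mathbb E[YL^TLY^T]=Q\,\mathbb E[(LG)^2]\,Q^T+\frac{\mathbb E\|L\|_F^2}{r}\,Q_\perp Q_\perp^T\preceq M^{-1}I .
$$

Taking Kronecker products, we obtain $\mathbb E\xi_j=M^{-d}Q_\otimes^T\mathcal E=0$ and $\mathbb E\|\xi_j\|_F^2\le M^{-d}E_0^2$. The $\xi_j$ are independent, so their variances add. ∎

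**Theorem 5.3 (Accuracy).** *For every $\mathcal A$ and all $s,m\ge1$, the output of RMLN is well defined on $\Omega$, and*

$$
\mathbb E\big[\|\mathcal A-\widehat{\mathcal A}\|_F^2\,\mathbf 1_\Omega\big]\le\Big(1+\frac{8M^d}{m}\Big)E_0^2 .
$$

*If $m\ge22\,M^dd\log r$, then $\mathbb P(\Omega)\ge1-r^{-d}$.*

*Proof.* By orthogonality, $\|\mathcal A-\widehat{\mathcal A}\|_F^2=E_0^2+\|\widehat{\mathcal C}-\mathcal C\|_F^2$. On $\Omega$ we have $\|F^{-1}\|_2\le8M^d/(3m)$. By (5.1) and Lemma 5.2, the second term contributes at most $\frac{64}{9}M^dm^{-1}E_0^2$. The probability bound follows from Lemma 5.1. ∎

By (3.1) and Markov's inequality, $O(M^dd\log r)$ sketches therefore give an error within a polynomial factor of $\varepsilon_r(\mathcal A)$, with high probability and for every $n$.

### 5.2. Optimality of RMLN

Both of our lower bounds hide a Gaussian core in Gaussian noise. This is a standard device for linear sketches; see, for example, [13]. The following lemma reduces the task to choosing the covariance of the noise.

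**Lemma 5.4.** *Fix the random choices of an $(m,s)$-scheme, and put $V=\sum_j\mathrm{range}(Y_{j\otimes})$. Let $U_k\in\mathbb R^{n\times r}$ have orthonormal columns, let $\Sigma\succ0$ have trace one, and let $K\ge64d$. Suppose that the form*

$$
v\longmapsto Kr^{-d}\|U_\otimes^Tv\|^2-v^T\Sigma v \tag{5.2}
$$

*has index at most $r^d/2$ on $V$. Let $\mathcal A=U_\otimes\mathcal C+\mathcal E$, with independent $\mathcal C\sim N(0,Kr^{-d}I)$ and $\mathcal E\sim N(0,\Sigma)$. Then*

$$
\|\mathcal A-\widehat{\mathcal A}\|_F^2>\frac K{64d}\,\varepsilon_r(\mathcal A)^2
$$

*with probability at least $1-1/d-32r^{-d}$.*

*Proof.* Put $\kappa=Kr^{-d}$, and let $V'$ be the span of $V$ and the additional functionals. The index of (5.2) on $V'$ is at most $3r^d/4$. Choose a basis matrix $Z$ of $V'$ with $Z^T(\kappa U_\otimes U_\otimes^T+\Sigma)Z=I$. In this basis the form has matrix $2\kappa Z^TU_\otimes U_\otimes^TZ-I$. Hence at most $3r^d/4$ eigenvalues of $\kappa U_\otimes^TZZ^TU_\otimes$ exceed $1/2$.

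Given the data $Z^T\mathcal A$, the core is Gaussian with covariance $\kappa(I-\kappa U_\otimes^TZZ^TU_\otimes)$. This matrix has at least $N=\lceil r^d/4\rceil$ eigenvalues of size at least $\kappa/2$. By Anderson's inequality [2], the Gaussian measure of a ball of given radius is largest when the ball is centered at the mean. Therefore $\|\mathcal C-U_\otimes^T\widehat{\mathcal A}\|_F^2$ stochastically dominates $\frac\kappa2\chi_N^2$. By Chebyshev's inequality it is at least $\kappa N/4\ge K/16$, except with probability $8/N$.

Moreover, $\varepsilon_r(\mathcal A)^2\le\|\mathcal E\|_F^2<d$, except with probability $1/d$. Outside these two events,

$$
\|\mathcal A-\widehat{\mathcal A}\|_F\ge\|\mathcal C-U_\otimes^T\widehat{\mathcal A}\|_F-\|\mathcal E\|_F\ge\sqrt K/4-\sqrt d\ge\sqrt K/8 ,
$$

which gives the claim. ∎

The matching lower bound does not use Gaussianity of the sketches. It needs only the following property.

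**Definition 5.5.** The matrices $Y_{jk}$ are *$\theta$-separated* if they have full column rank and $\|\mathrm{orth}(Y_{ik})^T\mathrm{orth}(Y_{jk})\|_2\le\theta$ for all $k$ and all $i\ne j$.

For two independent Gaussian matrices, this inequality fails with probability at most $2s^2e^{-n\theta^2/(2s^2)}$, by concentration on the sphere. For any fixed $\theta>0$, a family of $m\le M^d$ independent Gaussian sketches with $n\ge d^2$ is thus $\theta$-separated with probability $1-o(1)$. Here and in the theorems below, $o(1)$ refers to $d\to\infty$.

**Theorem 5.6 (Optimality).** *Fix $r$, $s\le2r$ and $\gamma>0$. There are $\theta>0$ and $n_0$ with the following property. Consider an $(m,s)$-scheme with $n\ge n_0$ and $m\le e^{-\gamma d}M^d$, whose matrices are $\theta$-separated with probability $1-o(1)$. Then there is a tensor $\mathcal A$ for which, with probability $1-o(1)$,*

$$
\|\mathcal A-\widehat{\mathcal A}\|_F^2>e^{-\gamma d}\,\frac{M^d}{m}\,\varepsilon_r(\mathcal A)^2 .
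$$

*Proof.* Fix a $\theta$-separated realization. Only the ranges of the $Y_{jk}$ matter, so we may take their columns orthonormal. Put $h=\lceil\log(2m)/\log(1/\theta)\rceil$. Since $m\le M^d$, we can choose $\theta$ so small that $h\le d$ and $(sM/r)^h\le e^{\gamma d/4}$ for large $d$.

Draw independent Haar distributed $U_k\in\mathbb R^{n\times r}$. Set $p_k=1$ for $k\le h$ and $p_k=p_*$ for $k>h$, and define

$$
\Sigma=\bigotimes_{k=1}^d\Big(\frac{p_k}{n}I+\frac{1-p_k}{r}U_kU_k^T\Big),\qquad K=e^{-3\gamma d/4}\,\frac{M^d}{m}.
$$

With $G_{jk}=\sqrt{n/r}\,Y_{jk}^TU_k$, we have

$$
Y_{j\otimes}^T\Sigma Y_{j\otimes}=n^{-d}N_j,\qquad N_j=\bigotimes_{k=1}^d\big(p_kI+(1-p_k)G_{jk}G_{jk}^T\big).
$$

The ranges of the matrices $\Sigma^{1/2}Y_{j\otimes}$ are tensor products of subspaces, and $\Sigma$ is scalar in the first $h$ modes. The cosines of the angles between any two of these ranges are therefore at most $\theta^h\le1/(2m)$. For $v=\sum_jY_{j\otimes}x_j$ we obtain

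$$
v^T\Sigma v\ge\frac{n^{-d}}2\sum_jx_j^TN_jx_j,\qquad r^{-d}\|U_\otimes^Tv\|^2=n^{-d}\Big\|\sum_jG_{j\otimes}^Tx_j\Big\|^2 .
$$

Put $\widetilde F=\sum_jG_{j\otimes}^TN_j^{-1}G_{j\otimes}$. The index of (5.2) on $V$ is at most the number of eigenvalues of $\widetilde F$ above $1/(2K)$, and so at most $2K\operatorname{tr}\widetilde F$.

Each $G_{jk}$ is distributed as a rescaled $s\times r$ corner of a Haar orthogonal matrix. As $n\to\infty$, it converges in law to the matrix $G$ of Section 4.1. The integrand in (4.1) is bounded and continuous at $p=p_*$. Hence, for $n\ge n_0$ and $k>h$,

$$
\mathbb E\operatorname{tr}\big[G_{jk}^T(p_kI+(1-p_k)G_{jk}G_{jk}^T)^{-1}G_{jk}\big]\le e^{\gamma/4}r/M .
$$

For $k\le h$ the left-hand side equals $s$. The modes are independent, so

$$
\mathbb E[2K\operatorname{tr}\widetilde F]\le2Km\,r^dM^{-d}e^{\gamma d/2}=2r^de^{-\gamma d/4}.
$$

The index is thus at most $r^d/2$, except with probability $4e^{-\gamma d/4}$. For large $d$ we have $K\ge e^{\gamma d/4}\ge64d$, and Lemma 5.4 gives the claimed inequality for a random $\mathcal A$. The law of $\mathcal A$ does not depend on the random choices of the scheme, so averaging yields a fixed tensor. ∎

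Theorems 5.3 and 5.6 answer our question for independent Gaussian sketches. Fix $r$ and $s$, and let $d^2\le n\le r^{d-1}/(4d)$. Then the least number of core sketches that allows an error within a polynomial factor of $\varepsilon_r(\mathcal A)$, with constant probability, is $M^{d}e^{o(d)}$.

### 5.3. The rate for large ranks

**Proposition 5.7.** *If $r\to\infty$ and $s/r\to y\in(0,2)$, then*

$$
M(r,s)\to\frac4{y(4-y)},\qquad p_*\to\frac{2-y}{4-y}.
$$

*Proof.* Let $0<p<1$ and $z=p/(1-p)$. By the Marchenko–Pastur theorem [9], $\mathbb E(w+z)^{-1}$ converges to the unique positive solution $g$ of $z=1/g-y/(1+g)$. Hence

$$
\beta(p)=(1+z)\,\mathbb E\frac w{w+z}\longrightarrow(1+z)(1-zg)=y-\frac{y^2g}{(1+g)^2}.
$$

The limit has the minimum value $y-y^2/4$. It is attained only at $g=1$, that is, at $z=1-y/2$. The functions $\beta$ are convex, so they converge locally uniformly on $(0,1)$, and their minima and minimizers converge as well. ∎

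The table lists some limiting values. Up to a polynomial factor, the core sketches take $(Ms/r)^d$ times the storage of the core.

| width $s$ | $p_*$ | $M$ | $Ms/r$ |
|---|---|---|---|
| $r/2$ | $3/7$ | $16/7$ | $8/7$ |
| $r$ (no oversampling) | $1/3$ | $4/3$ | $4/3$ |
| $3r/2$ (the choice in [5]) | $1/5$ | $16/15$ | $8/5$ |
| $2r+1$ (the choice in [15]) | $0$ | $1$ | $2$ |

## 6. Sketch selection beyond independence

The separation hypothesis cannot be dropped from Theorem 5.6. Although $M(r,2r)>1$, a few dependent sketches of width $2r$ are enough. The reason is that polynomial interpolation turns real sketches into a complex one. An advantage of complex Kronecker sketches was observed for trace estimation in [10].

**Proposition 6.1.** *Given the $Q_k$, there is a method using $d+1$ real core sketches of width $2r$ for which $\mathbb E\|\mathcal A-\widehat{\mathcal A}\|_F^2\le2E_0^2$.*

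*Proof.* Let $Y_k',Y_k''\in\mathbb R^{n\times2r}$ have independent $N(0,1/2)$ entries. The tensor $\mathcal A\times_{k=1}^d(Y_k'+tY_k'')^T$ is a polynomial of degree at most $d$ in $t$. Its values at $t=0,\dots,d$ determine its value at $t=\mathrm i$.

Put $Z_k=Y_k'+\mathrm iY_k''$ and $\Psi_k=(Z_k^TQ_k)^\dagger Z_k^T$. We can then compute $\widehat{\mathcal C}=\operatorname{Re}(\Psi_\otimes\mathcal A)=\mathcal C+\operatorname{Re}(\Psi_\otimes\mathcal E)$, in the notation of Section 5.1. Since $\mathbb E\|(Z_k^TQ_k)^\dagger\|_F^2=1$, the computation in Lemma 5.2 gives $\mathbb E[\Psi_k^*\Psi_k]=I$. Hence $\mathbb E\|\widehat{\mathcal C}-\mathcal C\|_F^2\le E_0^2$. ∎

The interpolation is ill-conditioned, so this is a statement about exact arithmetic. The rest of this section shows that no such cancellation helps at smaller widths.

### 6.1. Sums of few Kronecker subspaces

A *state* is a positive semidefinite complex matrix of trace one. For a state $\rho$ on $(\mathbb C^n)^{\otimes d}$ and a set $T$ of modes, the marginal $\rho_T$ is the partial trace over the other modes. We say that $\rho$ has *type $(m,s)$* if its range lies in a space $\sum_{j=1}^m\bigotimes_kV_{jk}$ with $\dim V_{jk}\le s$. Its marginals then have the same type.

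We write $S(\rho)=-\operatorname{tr}\rho\log\rho$ for the entropy, $D(\rho\|\tau)=\operatorname{tr}\rho(\log\rho-\log\tau)$ for the relative entropy, and $I(\cdot:\cdot)$ for mutual information. Classical random variables are treated as diagonal states. Besides subadditivity of $S$ and the chain rule for $I$, we use the following facts [18].

- **(E1)** $S(\sum_xq_x\rho^x)\le H(q)+\sum_xq_xS(\rho^x)$, where $H(q)$ is the Shannon entropy of the probability vector $q$.
- **(E2)** $D(\rho\|\tau)\ge\frac12\|\rho-\tau\|_1^2$, where $\|\cdot\|_1$ is the trace norm. Also $D(\rho\|\tau)\ge-\log\operatorname{tr}(\Pi\tau)$ if $\Pi$ is the orthogonal projector onto the range of $\rho$.
- **(E3)** If two states on $\mathbb C^n\otimes\mathbb C^N$ have the same second marginal, then $|S(\rho)-S(\tau)|\le C_n\|\rho-\tau\|_1^{1/2}$, with $C_n$ independent of $N$. This is a weak form of the Alicki–Fannes–Winter inequality [1, 19].

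The first lemma says that a weakly correlated state of type $(m,s)$ has one-mode marginals of rank nearly $s$.

**Lemma 6.2.** *If $\rho$ has type $(m,s)$ and $s<n$, then*

$$
\sum_k\mu_{s+1}(\rho_k)\le\log m+\sum_kS(\rho_k)-S(\rho).
$$

*Proof.* Put $a_k=\mu_{s+1}(\rho_k)$. We can write $\rho_k=a_k\Pi_k+\rho_k'$, where $\Pi_k$ is an orthogonal projector of rank $s+1$ and $\rho_k'\succeq0$. Let $\Pi$ project onto the range of $\rho$. For every set $T$ of modes we have $\Pi\preceq\Pi^{(T)}\otimes I$, where $\Pi^{(T)}$ projects onto the range of $\rho_T$ and has rank at most $ms^{|T|}$. Expanding the product gives

$$
\operatorname{tr}\Big(\Pi\bigotimes_k\rho_k\Big)\le\sum_Tms^{|T|}\prod_{k\in T}a_k\prod_{k\notin T}\big(1-(s+1)a_k\big)=m\prod_k(1-a_k).
$$

The claim follows from (E2), since $\sum_kS(\rho_k)-S(\rho)=D(\rho\|\bigotimes_k\rho_k)$. ∎

Correlations can be removed by conditioning on a few modes. We follow the information-theoretic de Finetti argument of Brandão and Harrow [3], whose classical form appears in [14].

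Fix positive semidefinite matrices $\Theta_1,\dots,\Theta_{n^2}$ that sum to $I$ and form a basis of the Hermitian $n\times n$ matrices. *Measuring* a set $B$ of modes means drawing $x=(x_k)_{k\in B}$ with probability $q_x=\operatorname{tr}(\rho\,\Theta_x)$, where $\Theta_x=\bigotimes_{k\in B}\Theta_{x_k}\otimes I$. The other modes are left in the conditional state $\rho^x=\operatorname{tr}_B(\rho\,\Theta_x)/q_x$. Since $\sum_xq_x\rho^x=\rho_{B^c}$, conditioning preserves the type.

**Lemma 6.3.** *Let $s<n$ and $0<\eta\le1/3$. There is $c>0$ such that the following holds for large $d$. If $\rho$ has type $(m,s)$ with $m\le e^{cd}$, then there is a set $B$ of at most $\eta d$ modes for which*

$$
\mathbb E\,\mu_{s+1}(\rho_k^x)\le\eta .
$$

*Here $x$ is the outcome of measuring $B$, and $k$ is uniform outside $B$.*

*Proof.* Below, $C$ denotes constants depending only on $n$. Let $\tau$ be a state on a mode $k$ and a disjoint set $T$, and put $\Delta=\tau-\tau_k\otimes\tau_T$. Expanding the first factor of $\Delta$ in the basis dual to the $\Theta_i$, and then using (E2), we get

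$$
\|\Delta\|_1\le C\sum_i\|\operatorname{tr}_k(\Delta(\Theta_i\otimes I))\|_1\le C\,I(x_k:T)^{1/2}.
$$

Fact (E3) now gives

$$
I(k:T)\le C\,I(x_k:T)^{1/4}. \tag{6.1}
$$

Put $b=\lfloor\eta d\rfloor$ and $t=\lceil\alpha b\rceil$, with $0<\alpha<1$ to be chosen. Let $\pi$ be a uniformly random ordering of the modes. Let $T_i$ consist of its first $i$ elements and $B_a$ of its last $a$ elements. For $i<t$, the chain rule gives

$$
\sum_{a=0}^{b-1}I(x_{\pi(d-a)}:T_i\mid x_{B_a})=I(x_{B_b}:T_i)\le S(\rho_{T_i})\le t\log n .
$$

Given $T_i$ and $B_a$, the modes $\pi(d-a)$ and $\pi(i+1)$ have the same distribution. Choose $a$ uniformly in $\{0,\dots,b-1\}$ and set $B=B_a$. For large $d$ and every $i<t$, we obtain

$$
\mathbb E\,I(x_{\pi(i+1)}:T_i\mid x_B)\le2\alpha\log n .
$$

By (6.1) and Jensen's inequality, the mean of $I(\pi(i+1):T_i)$ in the state $\rho^x$ is at most $C\alpha^{1/4}$. These quantities sum over $i<t$ to $\sum_{k\in T_t}S(\rho_k^x)-S(\rho^x_{T_t})$. Lemma 6.2, applied to $\rho_{T_t}^x$, therefore gives

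$$
\mathbb E\,\mu_{s+1}(\rho_k^x)\le cd/t+C\alpha^{1/4}.
$$

Choose first $\alpha$ and then $c$ so that the right-hand side is at most $\eta$. Some realization of $B$ satisfies the same bound. ∎

### 6.2. A lower bound for arbitrary sketches

In the next two lemmas we fix

$$
s=2r-1,\qquad n=r^2+r+1,\qquad\nu=(n-r)/r .
$$

**Lemma 6.4.** *Let $U\in\mathbb R^{n\times r}$ be Haar distributed. There are $\delta,\zeta>0$ such that every orthogonal projector $\Pi$ of rank $s$ on $\mathbb C^n$ satisfies*

$$
\frac1r\,\mathbb E\operatorname{tr}(U^T\Pi U+\delta I)^{-1}\ge1+\nu+2\zeta .
$$

*Proof.* Write a real standard Gaussian $n\times r$ matrix as $\Gamma=U(\Gamma^T\Gamma)^{1/2}$, with independent factors. Since $\mathbb E(\Gamma^T\Gamma)^{-1}=I/(n-r-1)$,

$$
\mathbb E\operatorname{tr}(U^T\Pi U)^{-1}=(n-r-1)\,\mathbb E\operatorname{tr}(\Gamma^T\Pi\Gamma)^{-1}.
$$

The columns of $\Pi\Gamma$ are almost surely linearly independent over $\mathbb C$, because $\Pi\mathbb R^n$ spans the range of $\Pi$. A diagonal entry of $(\Gamma^T\Pi\Gamma)^{-1}$ thus equals $1/(g^T\Pi'g)$. Here $g$ is the corresponding column of $\Gamma$, and $\Pi'$ is a projector of rank $s-r+1=r$ determined by the other columns.

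The real part of $\Pi'$ has trace $r$ and rank at most $2r$. Hence $g^T\Pi'g$ is conditionally distributed as $\sum_{i=1}^{2r}a_ig_i^2$, with $a_i\ge0$ and $\sum_ia_i=r$. The expected reciprocal of this sum is a convex symmetric function of the $a_i$. It is therefore at least its value at $a_i=1/2$, which is $1/(r-1)$. This proves

$$
\frac1r\,\mathbb E\operatorname{tr}(U^T\Pi U)^{-1}\ge\frac{n-r-1}{r-1}=r+1+\frac1{r-1}>r+1+\frac1r=1+\nu .
$$

Take $2\zeta$ smaller than this gap. The sets of projectors that satisfy the claim strictly are open and increase as $\delta\downarrow0$. By monotone convergence they cover the compact set of all projectors of rank $s$, so one value of $\delta$ suffices. ∎

For a tuple $u=(U_1,\dots,U_d)$ of $n\times r$ matrices with orthonormal columns, put

$$
P_k=U_kU_k^T,\qquad P_k^\perp=I-P_k,\qquad\Lambda_u(\lambda)=\bigotimes_{k=1}^d(P_k+\lambda P_k^\perp).
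$$

**Lemma 6.5.** *There are $\lambda_0,c>0$ such that the following holds for large $d$. Let $V$ be the sum of the ranges of $m\le e^{cd}$ real matrices $Y_{j\otimes}$ of width $s$, and let the $U_k$ be independent and Haar distributed. Except with probability $e^{-cd}$, the form*

$$
v\longmapsto e^{2cd}(1+\nu\lambda_0)^d\,v^T\Lambda_u(0)v-v^T\Lambda_u(\lambda_0)v \tag{6.2}
$$

*has index at most $r^d/2$ on $V$.*

*Proof.* Take $\delta,\zeta$ from Lemma 6.4, and fix $\epsilon\in(0,1/2)$ with $(\nu+2\epsilon)/(1-\epsilon)\le\nu+\zeta$. For $0<\lambda_0\le\epsilon$ put $\eta=\lambda_0^2$. Let $c\le\eta$ be given by Lemma 6.3 with parameters $n+1$, $s+1$ and $\eta$.

Suppose the lemma is false. Along a sequence $\lambda_0\to0$ we can then choose counterexamples $V$, with $d\to\infty$ so fast that Lemma 6.3 applies. All limits below refer to this sequence.

Draw $u$ from the Haar measure conditioned on the event that the index exceeds $r^d/2$. This event has probability at least $e^{-cd}$. Let $W_u\subset V$ be the positive eigenspace of (6.2) on $V$. We will reduce to a single mode and contradict Lemma 6.4.

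*Step 1: choice of a state.* Let $Z_u$ be a basis matrix of $W_u$ with $Z_u^T\Lambda_u(0)Z_u=I$, and set

$$
f(\lambda)=\mathbb E\,\frac{\log\det(Z_u^T\Lambda_u(\lambda)Z_u)}{\dim W_u}.
$$

We have $f\ge0$, and (6.2) gives $f(\lambda_0)\le d(2c+\nu\lambda_0)\le d\lambda_0(\nu+2\epsilon)$. By the mean value theorem, $f'(\lambda)\le d(\nu+\zeta)$ for some $\lambda\in[\epsilon\lambda_0,\lambda_0]$. Fix this $\lambda$.

Let $\sigma_u$ be the orthogonal projector onto $\Lambda_u(\lambda)^{1/2}W_u$, normalized to trace one, and let $\sigma_{u,k}$ be its marginals. Differentiating the determinant, and using $\dim W_u>r^d/2$, we find

$$
\mathbb E\sum_k\operatorname{tr}(P_k^\perp\sigma_{u,k})=\lambda f'(\lambda)\le\lambda d(\nu+\zeta),\qquad S(\sigma_u)\ge d\log r-\log2 . \tag{6.3}
$$

*Step 2: reduction to one mode.* Put $D_k=P_k+\sqrt\lambda P_k^\perp$ and $J_k=\sqrt{\lambda/2}\,D_k^{-1}$, so that $\|J_k\|_2^2=1/2$. The map

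$$
\Phi_k(\tau)=J_k\tau J_k\oplus\operatorname{tr}\big((I-J_k^2)\tau\big)
$$

sends states on $\mathbb C^n$ to states on $\mathbb C^{n+1}$. It is a sum of maps $\tau\mapsto\Xi\tau\Xi^*$, in which $\Xi$ is either $J_k$ or has range $\mathbb Ce_{n+1}$. The range of $\sigma_u$ lies in the complex span of $D_\otimes V$. Therefore the range of $(\bigotimes_k\Phi_k)(\sigma_u)$ lies in

$$
\sum_j\bigotimes_k\big(\mathrm{range}(Y_{jk})\oplus\mathbb Ce_{n+1}\big),
$$

which does not depend on $u$. The averaged state $\rho=\mathbb E_u(\bigotimes_k\Phi_k)(\sigma_u)$ thus has type $(m,s+1)$. Let $B$ be the set that Lemma 6.3 provides for it.

Now draw $u$, apply the maps $\Phi_i$ with $i\in B$ to $\sigma_u$, and measure $B$. Let $x$ be the outcome, and draw $k$ uniformly outside $B$. Write $\sigma$ for the marginal on mode $k$ of the resulting conditional state, and put $U=U_k$. Then $\rho_k^x=\mathbb E[\Phi_k(\sigma)\mid k,x]$.

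The last diagonal entry of $\rho_k^x$ is at least $1/2$, so it is a largest eigenvalue. Hence $\mu_{s+2}(\rho_k^x)$ is the $(s+1)$st eigenvalue of $\mathbb E[J_k\sigma J_k\mid k,x]$. Let $\Pi=\Pi(k,x)$ project onto $s$ leading eigenvectors of the latter matrix, and define $R=D_k^{-1}\sigma^{1/2}$. Lemma 6.3 gives

$$
\mathbb E\|(I-\Pi)R\|_F^2\le2n\eta/\lambda\to0 . \tag{6.4}
$$

By (6.3), $\mathbb E\operatorname{tr}(P_k^\perp\sigma)\le\lambda(\nu+\zeta)/(1-\eta)$. Consequently

$$
\mathbb E\|R\|_F^2=\mathbb E\operatorname{tr}(P_k\sigma)+\lambda^{-1}\mathbb E\operatorname{tr}(P_k^\perp\sigma)\le1+\nu+\zeta+o(1). \tag{6.5}
$$

*Step 3: the state $\sigma$ is nearly $P_k/r$.* The outcome $x$ takes at most $(n+1)^{2|B|}$ values. Subadditivity and (E1) give

$$
\mathbb E\,S(\sigma_u)\le3|B|\log(n+1)+(d-|B|)\,\mathbb E\,S(\sigma).
$$

By (6.3), it follows that $\mathbb E\,S(\sigma)\ge\log r-o(1)$. On the other hand, $\operatorname{tr}(P_k^\perp\sigma)\to0$ in probability. A state supported on the range of $U$ has entropy at most $\log r$, with equality only for $P_k/r$. By continuity and compactness, $\sigma-P_k/r\to0$ in probability.

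Since $(U^TR)(U^TR)^*=U^T\sigma U$, this and (6.4) imply

$$
(U^T\Pi R)(U^T\Pi R)^*\to I/r\quad\text{in probability}. \tag{6.6}
$$

*Step 4: the matrix $U$ is nearly independent of $\Pi$.* Given $x$, the density of $u$ with respect to the product Haar measure is at most $e^{cd}/q_x$. Its relative entropy with respect to that measure is thus, on average over $x$, at most

$$
cd+H(q)\le\eta d\,(1+2\log(n+1)).
$$

Relative entropy with respect to a product measure is at least the sum of the relative entropies of the marginals. By Pinsker's inequality, the law of $U$ given $(k,x)$ is on average within $o(1)$ of the Haar measure in total variation. The projector $\Pi$ is a function of $(k,x)$, and the integrand of Lemma 6.4 is bounded. Hence

$$
\frac1r\,\mathbb E\operatorname{tr}(U^T\Pi U+\delta I)^{-1}\ge1+\nu+2\zeta-o(1). \tag{6.7}
$$

Finally, the inequality $\Pi U(U^T\Pi U+\delta I)^{-1}U^T\Pi\preceq I$ gives

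$$
\|R\|_F^2\ge\operatorname{tr}\big[(U^T\Pi U+\delta I)^{-1}(U^T\Pi R)(U^T\Pi R)^*\big].
$$

By (6.6) and (6.7), $\mathbb E\|R\|_F^2\ge1+\nu+2\zeta-o(1)$. This contradicts (6.5). ∎

**Theorem 6.6 (Arbitrary sketches).** *For every $r\ge2$ there is $c>0$ with the following property. Let $s\le2r-1$, $n>r(r+1)$ and $m\le e^{cd}$. For every $(m,s)$-scheme there is a tensor $\mathcal A$ such that, with probability $1-o(1)$,*

$$
\|\mathcal A-\widehat{\mathcal A}\|_F^2>e^{cd}\,\varepsilon_r(\mathcal A)^2 .
$$

*Proof.* By appending zero columns we may assume $s=2r-1$. By restricting to tensors supported on the first $r^2+r+1$ indices of each mode, we may assume $n=r^2+r+1$. Fix the random choices of the scheme, take $\lambda_0,c$ from Lemma 6.5, and draw $u$ from the Haar measure. Set

$$
\Sigma=\frac{\Lambda_u(\lambda_0)}{r^d(1+\nu\lambda_0)^d},\qquad K=e^{2cd}.
$$

Then $\Sigma$ has trace one, and (5.2) is a positive multiple of (6.2). Lemmas 6.5 and 5.4 give the factor $e^{2cd}/(64d)\ge e^{cd}$ for a random tensor, with probability $1-o(1)$. Averaging yields a fixed tensor, as in Theorem 5.6. ∎

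## 7. Conclusions

Oversampling in the multilinear Nyström method can be traded for repetition, at the rate $M(r,s)$ given by (4.1). The same parameter $p_*$ determines the weights of RMLN and the noise that defeats every competing method, which is why the two bounds match. For large ranks and $s/r$ fixed below $2$, the exchange reduces the storage by a factor exponential in $d$. For $s\le2r-1$ it requires exponentially many sketches, however they are chosen.

Several questions remain. The constant $c$ in Theorem 6.6 is not explicit, and we do not know the optimal rate for dependent sketches. Our results determine exponential rates in exact arithmetic. Because of the factor $d\log r$ in Theorem 5.3, they do not establish a saving at small orders. Removing that factor, and analyzing the final linear solve in floating point arithmetic, would be the next steps toward a practical implementation.
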